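# THE PRICE OF $N$ IMPULSES IN OPTIMAL IMPULSIVE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract:** The loss of optimality caused by allowing only $N$ impulses is studied for nonlinear problems with endpoint constraints and a control measure with values in a closed convex cone. Let the measure reach the nonlinear part of the dynamics through $k$ integrations. If the multipliers selected by a second-order index condition are normal, the loss is at most $(P^*+o(1))N^{-2k}$. Here $P^*$ is the maximum of an explicit functional over the convex hull of these multipliers. The process may be abnormal and its measure is arbitrary. Near the optimal process, the constant is exact when a maximizing multiplier satisfies second-order sufficient conditions involving the curvature of the cone. For fixed-time minimum-fuel transfers between given states, in a $C^3$ force field with bounded gradient, the limit of $N^4$ times the loss is found with no further hypothesis.

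**Keywords:** Optimal impulsive control, number of impulses, second-order conditions, abnormal processes, minimum-fuel transfer

## 1. INTRODUCTION

In this article, we ask how much is lost when an optimal impulsive control is replaced by $N$ impulses, and where these impulses should be placed. The theory of impulsive control produces an optimal measure, whereas an engine or an investor often acts in finitely many steps. In space navigation, this is the quantitative form of the question "How many impulses?" of (Edelbaum, 1967).

We consider the problem

$$
\begin{aligned}
(P)\quad &\text{Minimize } e^0(x_0,x_1)\\
&\text{subject to } dx=f(t,x,u)\,dt+G(t)\,d\mu,\quad t\in[0,T],\\
&\qquad e^1(x_0,x_1)\le 0,\quad e^2(x_0,x_1)=0,\quad \mu\in\mathcal M .
\end{aligned}
$$

Here $x_0$ and $x_1$ are the initial and final states, and $u\in L_\infty$ is a conventional control. The set $\mathcal M$ consists of the vector Borel measures on $[0,T]$ with values in a closed convex cone $M$. The following assumptions are in force throughout.

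- The map $e=(e^0,e^1,e^2)$ is of class $C^2$, and $G$ is continuous.
- For some integer $k\ge1$ and constant matrices $A$, $C$,
$$f(t,x,u)=Ax+g(t,Cx,u),\qquad CA^k=0,\qquad CA^jG\equiv0\quad(0\le j\le k-2).$$
- The function $g(t,y,u)$ is measurable in $t$ and twice differentiable in $(y,u)$. On bounded sets, $g$ and these derivatives are bounded, and are continuous in $(y,u)$ uniformly in $t$.

The second assumption always holds with $k=1$, $A=0$, $C=\mathrm{Id}$. A mechanical system whose forces depend on position and whose impulses change the velocity has $k=2$.

Second-order necessary conditions for $(P)$ that remain informative at abnormal processes were given in (Arutyunov *et al.*, 2003) and (Arutyunov and Pereira, 2005). They retain only the multipliers whose second variation has a small index. The second paper adds a term for the curvature of $\mathcal M$. We use both ingredients to compute the price of $N$ impulses.

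For linear systems with a fuel cost, a fixed number of impulses suffices (Neustadt, 1964). For nonlinear problems, there are convergence results for discretizations (Porto *et al.*, 2016) and numerical studies of Edelbaum's question (Taheri and Junkins, 2020). There are also upper bounds on the loss caused by limiting the variation of an ordinary control (Caponigro *et al.*, 2018).

Sharp constants are known in quantization (Graf and Luschgy, 2000), in stochastic tracking (Cai *et al.*, 2017), and in approximation by splines with free knots (Barrow and Smith, 1978). The last work is the closest to ours. It corresponds to a chain of integrators tracking a smooth signal, with no cone and no endpoint constraints. We use its constant, and the form of our formula is the one familiar from these subjects. We know of no earlier determination of the leading term for $(P)$.

Our results have two main features. First, the endpoint constraints are met exactly, although the process may be abnormal and nothing is assumed about the structure of its measure. Normality is required only of the multipliers that pass the index test. This gives an upper bound. A lower bound holds under second-order sufficient conditions, and the two agree when a multiplier that maximizes the upper bound satisfies those conditions.

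Second, for fixed-time minimum-fuel transfers in a smooth field with bounded gradient, the sufficient conditions can be dispensed with. The resulting law is global. It needs neither uniqueness of the optimal transfer nor information about its arcs and junctions.

The upper bound rests on a sampling of the optimal measure that preserves finitely many moments exactly, followed by a penalty argument. The lower bounds reduce to spline approximation on time intervals of length of order $1/N$.

Section 2 contains the definitions and Section 3 the results. Two approximation lemmas are proved in Section 4. Sections 5, 6 and 7 contain the proofs of the three theorems.

## 2. PRELIMINARY DEFINITIONS

A *process* is a triple $(x_0,u,\mu)$ with $\mu\in\mathcal M$. The state $x_0$ precedes any impulse at $0$, and $x_1$ follows any impulse at $T$. A process is *admissible* if it satisfies the endpoint constraints. It is an *$N$-impulse process* if $\mu$ is carried by at most $N$ points. Its *counting measure* gives mass $1/N$ to each atom of $\mu$.

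We write $\|\mu\|$ for the total variation, $Q[a]^2$ for $a^TQa$, and $d(e^i)$ for the number of components of $e^i$.

Fix an admissible process $(x_0^*,u^*,\mu^*)$. Since we work near it, we discard inactive constraints and subtract a constant from the cost, so that $e(x_0^*,x_1^*)=0$. Write $\mu^*=\omega\nu$, where $\nu=|\mu^*|$ and $\omega$ is a Borel function with $\omega(t)\in M$ and $|\omega(t)|\le1$. Let $v$ be the density of the absolutely continuous part of $\mu^*$. Omitted arguments refer to this process.

**Coordinates.** Let $D$ be the distributional derivative, and put

$$\Gamma=CA^{k-1}G,\qquad (I^k\gamma)(t)=\int_{[0,t]}\frac{(t-s)^{k-1}}{(k-1)!}\,d\gamma(s).$$

We shall use Leibniz's rule in the form

$$\chi\,D^kb=\sum_{i=0}^k(-1)^i\binom ki D^{k-i}\big(\chi^{(i)}b\big).\tag{1}$$

In the manner of (Goh, 1966), we represent a process by $z=(x_0,u,\eta,\zeta)$, where

$$\eta=I^k(\Gamma\mu),\qquad \zeta=\int_{[0,T]}\exp((T-t)A)\,G(t)\,d\mu(t).$$

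By variation of constants, $y=Cx$ and $x_1$ are given by

$$y=CX+\eta,\quad x_1=X(T)+\zeta,\quad \dot X=AX+g(t,CX+\eta,u),\quad X(0)=x_0.\tag{2}$$

This is an ordinary control system with controls $(u,\eta)$. Let $Z_\infty$ and $Z_2$ be the spaces of all $z$ with $(u,\eta)$ in $L_\infty$ and in $L_2$, respectively. The endpoint map $\Phi(z)=e(x_0,x_1)$ is of class $C^2$ near $z^*$ in $Z_\infty$. Its derivatives $\Phi'$, $\Phi''$ at $z^*$ extend continuously to $Z_2$, and

$$\Phi(z^*+h)=\Phi'h+\tfrac12\Phi''[h]^2+o(\|h\|_2^2)\quad\text{as }\|h\|_\infty\to0.\tag{3}$$

For small $r\in(0,1]$, let $U_r$ be the set of processes with $\|z-z^*\|_\infty\le r$ and $\|\mu\|\le\|\mu^*\|+r$. The *loss* $L_N$ is the infimum of $e^0$ over the admissible $N$-impulse processes in $U_r$. It is $+\infty$ if there are none.

**Multipliers.** For any vector $\lambda=(\lambda^0,\lambda^1,\lambda^2)$, put $l^\lambda=\langle\lambda,e\rangle$ and $H=\langle\psi,f\rangle$, where

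$$-\dot\psi=H_x,\qquad \psi(T)=-l^\lambda_{x_1}.$$

Let $q_\lambda=-G^T\psi$, and let $W_\lambda(t)$ be the Hessian of $-\langle\psi(t),g\rangle$ with respect to $(y,u)$. If $h$ is generated by a variation $(\delta x_0,\delta u,\delta\mu)$, then

$$\langle\lambda,\Phi'h\rangle=\langle l^\lambda_{x_0}-\psi(0),\delta x_0\rangle-\int H_u\,\delta u\,dt+\int\langle q_\lambda,d\,\delta\mu\rangle.\tag{4}$$

A vector $\lambda\ne0$ is a *multiplier* if $\lambda^0\ge0$, $\lambda^1\ge0$, $\psi(0)=l^\lambda_{x_0}$, $H_u=0$ a.e., and

$$\langle q_\lambda(t),m\rangle\ge0\quad\forall(t,m)\in[0,T]\times M,\qquad \int\langle q_\lambda,d\mu^*\rangle=0.$$

It is *normal* if $\lambda^0>0$.

For $h=(\delta x_0,\delta u,\delta\eta,\delta\zeta)\in Z_2$, let $\delta X,\delta y,\delta x_1$ be given by the linearization of (2). The *second variation* is

$$\Omega_\lambda(h)=\langle\lambda,\Phi''[h]^2\rangle=(l^\lambda)''[(\delta x_0,\delta x_1)]^2+\int_0^TW_\lambda[(\delta y,\delta u)]^2dt.$$

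If $h_j\to0$ weakly in $Z_2$, then $\delta X_j\to0$ uniformly, and hence

$$\Omega_\lambda(h_j)=\int_0^TW_\lambda[(\delta\eta_j,\delta u_j)]^2dt+o(1).\tag{5}$$

We call $h\in Z_2$ *critical* if $(\Phi^0)'h\le0$, $(\Phi^1)'h\le0$ and $(\Phi^2)'h=0$.

## 3. THE MAIN RESULTS

Let $\mathcal V\subset Z_\infty$ be the space generated by the variations $(\delta x_0,\delta u,\theta\mu^*)$, where $\theta$ is a bounded scalar Borel function. Put

$$\mathcal N=\mathcal V\cap\ker\Phi',\qquad d=d(e^1)+d(e^2)-\dim\Phi'(\mathcal V).$$

Let $\Lambda_a$ be the compact set of unit multipliers for which $\Omega_\lambda$ has index at most $d$ on $\mathcal N$. The index is the largest dimension of a subspace on which the form is negative definite. This is the selection rule of (Arutyunov, 2000) and (Arutyunov and Pereira, 2005), adapted to $\mathcal V$.

Let $c_k=|B_{2k}|/(2k)!$, where $B_{2k}$ is a Bernoulli number. Thus $c_1=1/12$ and $c_2=1/720$. Define

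$$R_\lambda(t)=\max\Big\{0,\ \inf_w W_\lambda(t)[(\Gamma(t)v(t),w)]^2\Big\},$$

$$P(\lambda)=\frac{c_k}{2}\left(\int_0^TR_\lambda^{1/(2k+1)}dt\right)^{2k+1}.$$

The infimum is the generalized Legendre–Clebsch form evaluated at $v$, after the conventional control has been eliminated. By Fatou's lemma, $P$ is upper semicontinuous.

**Theorem 1.** *Let $(x_0^*,u^*,\mu^*)$ be optimal in $U_r$. Then $\Lambda_a\neq\emptyset$. If all elements of $\Lambda_a$ are normal, then $L_N$ is finite for large $N$, and*

$$\limsup_{N\to\infty}N^{2k}L_N\le P^*,$$

*where $P^*$ is the maximum of $P$ over $\operatorname{conv}\{\lambda/\lambda^0:\lambda\in\Lambda_a\}$.*

For the converse we need a curvature term. Given a multiplier $\lambda$, put

$$\Sigma_\lambda(h)=\inf\ \liminf_{j\to\infty}\frac{2}{\varepsilon_j^2}\int\langle q_\lambda,d\mu_j\rangle\ \in[0,+\infty].$$

The infimum is over all $\varepsilon_j\downarrow0$ and all processes with $\|\mu_j\|\le\|\mu^*\|+1$ such that $(z_j-z^*)/\varepsilon_j\to h$ weakly in $Z_2$. This is a weak counterpart of the curvature term of (Arutyunov and Pereira, 2005), of the type introduced in (Christof and Wachsmuth, 2018). Our sufficient conditions are the following.

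**(S1)** There are $c>0$ and a matrix function $\Pi$ of class $C^k$ such that
$$c\,|\Pi(t)\Gamma(t)m|^2\le|m|\,\langle q_\lambda(t),m\rangle\quad\forall (t,m)\in[0,T]\times M,$$
$$W_\lambda(t)[(y,w)]^2+|\Pi(t)y|^2\ge c\,(|y|^2+|w|^2)\quad\forall (y,w),\ \text{for a.e. }t.$$

**(S2)** $\Omega_\lambda(h)+\Sigma_\lambda(h)>0$ for every critical $h\ne0$.

With $\Pi=0$, condition (S1) is a strengthened Legendre condition. A nonzero $\Pi$ allows $W_\lambda$ to be negative in directions that the curvature of $M$ makes expensive.

**Theorem 2.** *Let an admissible process have a multiplier $\lambda$ satisfying (S1) and (S2). Then, for all sufficiently small $r$, the process is optimal in $U_r$ and the following hold.*

*(a) If $\lambda^0=1$, then $\liminf N^{2k}L_N\ge P(\lambda)$. Suppose also that $P(\lambda)>0$ and that admissible $N$-impulse processes in $U_r$ have costs $(P(\lambda)+o(1))N^{-2k}$. Then their counting measures converge weakly to the probability measure with density proportional to $R_\lambda^{1/(2k+1)}$.*

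*(b) If $\lambda^0=0$ and $\Gamma v$ does not vanish a.e., then $\liminf N^kL_N>0$.*

**Corollary.** *Under the hypotheses of Theorem 1, let all elements of $\Lambda_a$ be normal, and let $P^*$ be attained at a multiplier satisfying (S1) and (S2). Then, for small $r$,*

$$\lim_{N\to\infty}N^{2k}L_N=P^*.$$

*In particular, this holds if the multiplier is unique up to a positive factor, is normal, and satisfies (S1) and (S2).*

*Remark.* When $P^*>0$, the number of impulses needed for accuracy $\varepsilon$ is then asymptotic to $(P^*/\varepsilon)^{1/(2k)}$. The singular part of $\mu^*$ contributes no term to $P^*$. The curvature of $M$ helps to satisfy the hypotheses, but contributes no term either.

*Example.* Let $dy=d\mu-dt$ on $[0,1]$, with $\mu\ge0$ and $y_0=y_1=0$. Fix $\tau\in(0,1)$, and minimize $\int_0^1y^2dt$ subject to $\int_0^\tau y^2dt=\int_\tau^1y^2dt$, the integrals being carried by additional states. The optimal process $\mu^*=dt$ is abnormal.

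If $\ell$ is the multiplier of the last constraint, then $W_\lambda=2(\lambda^0\pm\ell)$ on the two intervals. The index condition selects $|\ell|\le\lambda^0$, so all elements of $\Lambda_a$ are normal. For $\lambda^0=1$,

$$P=\tfrac1{12}\big(\tau(1+\ell)^{1/3}+(1-\tau)(1-\ell)^{1/3}\big)^3.$$

The maximum is attained with $|\ell|<1$, where (S1) and (S2) hold. Hence $N^2L_N\to\frac16\big(\tau^{3/2}+(1-\tau)^{3/2}\big)^2$.

For the same system, minimize instead a constant state $\xi\ge0$ subject to $\int_0^1y^2dt=\xi^2$. Now case (b) applies, and $NL_N\to12^{-1/2}$. So the order in (b) can be attained, and the normality of $\Lambda_a$ cannot be dropped from Theorem 1.

Finally, consider the minimum-fuel problem of (Lawden, 1963):

$$(F)\quad\text{Minimize }\|\mu\|\quad\text{subject to }\ d\dot y=g(t,y)\,dt+d\mu,\quad t\in[0,T],$$

with $y\in\mathbb R^n$ and with $(y,\dot y)$ prescribed at both ends. Let $V$ be its value, and $V_N$ its value over all measures carried by at most $N$ points. For a solution $\mu$ with trajectory $y$ and absolutely continuous part $v\,dt$, put

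$$R_\mu=\max\Big\{0,\ -\Big\langle\frac{v}{|v|},\,g_{yy}(t,y)[v,v]\Big\rangle\Big\},\qquad R_\mu=0\ \text{ where } v=0.$$

**Theorem 3.** *Let $g\in C^3([0,T]\times\mathbb R^n)$ have bounded gradient $g_y$. Then, for all boundary data,*

$$\lim_{N\to\infty}N^4(V_N-V)=\frac1{1440}\ \min_\mu\left(\int_0^TR_\mu^{1/5}dt\right)^5,$$

*where the minimum is over the solutions of $(F)$.*

*Suppose that the solution is unique and the limit is positive. Then the counting measures of admissible $N$-impulse controls of cost $V_N+o(N^{-4})$ converge weakly to the probability measure with density proportional to $R_\mu^{1/5}$.*

The theorem covers a Newtonian field smoothed inside the attracting body.

## 4. TWO APPROXIMATION LEMMAS

The first lemma replaces a measure by atoms, with an error whose shape is prescribed.

**Lemma 1.** *Let $\nu\ge0$ be a finite measure on $[0,T]$ whose absolutely continuous part has density $a$. Let $\phi$ be a bounded Borel vector function, and let $\rho>0$ be integrable, with $a\rho^{-k}\in L_2$. Then there are finitely supported measures $\nu_N\ge0$ and uniformly bounded scalar functions $\beta_N$ such that, with $E_N=I^k(\phi\,(\nu_N-\nu))$:*

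1. *$\int\phi\,d\nu_N=\int\phi\,d\nu$, and $E_N\to0$ in $L_\infty$;*
2. *$\beta_N\to0$ and $\beta_N^2\to c_k$ in the weak-star topology of $L_\infty$;*
3. *$\limsup N^{-1}\#\operatorname{supp}\nu_N\le\int\rho\,dt$, and $\|N^kE_N-a\rho^{-k}\phi\,\beta_N\|_2\to0$.*

*Proof.* We may assume that $1$ is a component of $\phi$. Say that two measures on an interval *match* if they give the same integrals to $t^j\phi$ for $0\le j<k$. Let $n_0$ be the number of these scalar conditions.

The mean of a bounded Borel map lies in the convex hull of its values. By Carathéodory's theorem, every finite nonnegative measure on an interval is therefore matched by one with at most $n_0$ atoms in that interval (Richter, 1957). Any matching replacement contributes nothing to $E_N$ outside the interval. Inside it, the contribution is at most a constant times (length)$^{k-1}\times$(mass).

Fix a small $\varepsilon>0$. We shall obtain properties 1 and 2, with a bound on $\beta_N$ independent of $\varepsilon$, and property 3 up to errors $O(\sqrt\varepsilon)$. A diagonal argument then proves the lemma.

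Write $\nu=\bar a\,dt+\nu'+\nu''$. Here $\bar a$ is a bounded Borel truncation of $a$, the measure $\nu'\geq0$ is carried by a compact null set, and $\nu''\ge0$ has mass at most $\varepsilon^{k+1}$. If the truncation level is high enough, there is a continuous $\bar\rho>0$ with

$$\int\bar\rho\,dt\le\int\rho\,dt+\varepsilon,\qquad\|\bar a\bar\rho^{-k}-a\rho^{-k}\|_2\le\varepsilon.$$

To find it, add a small constant to $\rho$ and approximate in $L_1$, keeping this constant as a lower bound.

*Step 1: the measures $\nu'$ and $\nu''$.* Treat each separately, by a subdivision as in (Birman and Solomyak, 1967). With $j=\lceil\varepsilon N\rceil$, remove $O(j)$ points so that each remaining interval has length at most $T/j$ and at most the fraction $1/j$ of the mass. Keep the masses at the removed points, and match on each interval.

This uses $O(\varepsilon N)$ atoms, and the error is at most a constant times (total mass)$\times j^{-k}$. For $\nu''$, it is $O(\varepsilon N^{-k})$. For $\nu'$, the error times $N^k$ is bounded and supported within $T/j$ of a compact null set, so it tends to zero in $L_2$.

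*Step 2: the main part.* Fix an integer $K\ge1/\varepsilon$. Divide $[0,T]$ into equal *blocks*, each made of $K$ *cells* of length $\ell$. Put $\varphi=\bar a\phi$, and let $\bar\varphi$ be its average on each cell. Let $\ell\to0$ and $\ell N\to\infty$, the latter so slowly that

$$(\ell N)^k\|\varphi-\bar\varphi\|_2\to0.\tag{6}$$

Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\varepsilon,1-\varepsilon]$. Let $\chi_J$ be its copy on the cell $J$. Put $h=1/(N\bar\rho)$, with $\bar\rho$ evaluated at the left end of $J$. For $\theta\in[0,1)$, let $t_i=(i+\theta)h$ and

$$\nu_{J,\theta}=h\sum_i\chi_J(t_i)\bar a(t_i)\,\delta_{t_i},\qquad s_J(\theta)=h\sum_i\chi_J(t_i)\,|\varphi(t_i)-\bar\varphi(t_i)|.$$

The means over $\theta$ are $\chi_J\bar a\,dt$ and $\int\chi_J|\varphi-\bar\varphi|\,dt$, respectively.

In each block, replace the $K$ uniform laws of $\theta$ by probability measures $\varpi_J$. We require the sums over the block of the $n_0$ moments and of the $s_J$ to keep their mean values. With the $K$ normalizations, these are $K+n_0+1$ linear conditions. By Carathéodory's theorem for cones, the $\varpi_J$ can be taken with at most $K+n_0+1$ atoms in total. This is the Shapley–Folkman argument (Starr, 1969). In particular, all but $n_0+1$ of the $\varpi_J$ are Dirac masses.

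The measure $\sum_J\int\nu_{J,\theta}\,d\varpi_J(\theta)$ matches $\sum_J\chi_J\bar a\,dt$ on the block. Over all blocks, it has at most $(1+O(\varepsilon)+o(1))N\int\bar\rho\,dt$ atoms.

We compute its error on a block $B$. Replacing $\varphi$ by $\bar\varphi$ in both measures changes the error by at most $2(K\ell)^{k-1}\int_B|\varphi-\bar\varphi|\,dt$. Over all blocks, this change is $o(N^{-k})$ in $L_2$, by (6), and it tends to zero uniformly.

Let $\beta(t)=-B_k(\{t\})/k!$ be the periodic Bernoulli function. It has mean zero and mean square $c_k$, and

$$h\sum_i\delta_{t_i}-dt=D^k\big[h^k\beta(t/h-\theta)\big].$$

Multiply by $\chi_J$, apply (1), and integrate $k$ times. Since $\beta$ has a bounded primitive, one integration by parts shows that the terms with $i\ge1$ are $O(h^{k+1}/\ell)=o(N^{-k})$ on the block. Thus, up to $o(1)$ in $L_2$, the error times $N^k$ equals

$$\varphi\,\bar\rho^{-k}\chi_J\int\beta(t/h-\theta)\,d\varpi_J(\theta)\quad\text{on }J.$$

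Define $\beta_N(t)=\beta(t/h-\theta_J)$ on $J$, where $\theta_J$ is an atom of $\varpi_J$. Property 2 holds because $h/\ell\to0$. The last display equals $\varphi\bar\rho^{-k}\beta_N$ except on a fraction $O(\varepsilon)$ of each block. Since the blocks shrink, the upper limit of the $L_2$ norm of the difference is $O(\sqrt\varepsilon)\,\|\bar a\bar\rho^{-k}\|_2=O(\sqrt\varepsilon)$.

*Step 3: the margins.* The measure $(1-\chi_J)\bar a\,dt$ on $J$ lives on two intervals of length $\varepsilon\ell$. Cut them into pieces with lengths in $[h/2,h]$, and match on each piece. This uses $O(\varepsilon N)$ atoms in total. On a piece, the squared $L_2$ norm of the error is $O(h^{2k}\int\bar a^2dt)$. The total error times $N^k$ is therefore $O(\sqrt\varepsilon)$ in $L_2$, as in Step 2.

Adding the three replacements completes the proof. $\square$

For the opposite estimate, call $S\in L_2(0,1)$ a *spline with at most $j$ knots* if $D^kS$ is annihilated on $(0,1)$ by a product of $j$ factors $s-\tau_i$, $\tau_i\in[0,1]$. Knots are thus counted with multiplicity. Let $m_j$ be the squared $L_2$ distance from $s^k/k!$ to these splines. The theorem of (Barrow and Smith, 1978), applied to this monomial, gives

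$$\lim_{j\to\infty}j^{2k}m_j=c_k.\tag{7}$$

Only the lower bound in (7) is needed. For $k=1,2$ it is elementary. Indeed, the best polynomial of degree below $k$ on an interval of length $h$ has squared error $c_kh^{2k+1}$.

**Lemma 2.** *Let $O$ be a finite union of bounded open intervals, and let $N\to\infty$ along any sequence. Assume the following.*

- *Vector measures $\gamma_N$ on $O$ converge in total variation to $\gamma$, whose absolutely continuous part has density $\gamma'$.*
- *Quadratic forms $Q_N(t)$ are uniformly bounded, are uniformly positive definite, and converge in measure to $Q$.*
- *$\Delta_N\in L_2(O)$, and $D^k\Delta_N+\gamma_N$ is a measure carried by at most $N$ points, with counting measure $\pi_N$.*

*Let $\bar y\in L_2(O)$, and put $R=Q[\gamma']^2$ and $\mathcal E_N=\int_OQ_N[N^k\Delta_N-\bar y]^2dt$. Then, for every continuous $\sigma>0$ on $\overline O$,*

$$\liminf\Big(\frac{\mathcal E_N}{c_k}+2k\int\sigma^{2k+1}d\pi_N\Big)\ge(2k+1)\int_O\sigma^{2k}R^{1/(2k+1)}dt.\tag{8}$$

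*Proof.* We use the blow-up method of (Fonseca and Müller, 1992). Pass to a subsequence realizing the lower limit. Fix $L>0$ and put $\ell=L/N$.

For a window $(t,t+\ell)\subset O$, let $\mathcal E_N(t)$ be the mean of the integrand of $\mathcal E_N$ over it. Let $j_N(t)$ be the number of atoms in it. By Fubini's theorem and Fatou's lemma, the left side of (8) is at least

$$\int_O\liminf\Big(\frac{\mathcal E_N(t)}{c_k}+2k\,\sigma(t)^{2k+1}\frac{j_N(t)}{L}\Big)dt,\tag{9}$$

and the same is true along any further subsequence.

The window means of $|\gamma_N-\gamma|$ and $|Q_N-Q|$ tend to zero in $L_1$. Along a further subsequence, they tend to zero for a.e. $t$. Fix such a $t$ that is also a Lebesgue point of $\gamma$, of $Q$ and, in the $L_2$ sense, of $\bar y$.

If the lower limit in (9) is finite at $t$, realize it along a subsequence on which $j_N(t)=j$ is constant. The functions $Y_N(s)=(N^k\Delta_N-\bar y)(t+\ell s)$ are then bounded in $L_2(0,1)$. Integrating their rescaled equation $k$ times gives

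$$Y_N=S_N-L^k\gamma'(t)\,s^k/k!+o(1)\quad\text{in }L_2(0,1),$$

where $S_N$ is a vector spline with at most $j$ knots. We may assume that the knots converge and that $Y_N\to Y$ weakly. The annihilation condition passes to the limit, so $Y+L^k\gamma'(t)s^k/k!$ is again such a spline.

The matrices $Q_N(t+\ell s)^{1/2}$ converge boundedly in measure to $Q(t)^{1/2}$. Weak lower semicontinuity gives

$$\liminf\mathcal E_N(t)\ge\int_0^1Q(t)[Y]^2ds\ge L^{2k}R(t)\,m_j.$$

The last inequality follows by projecting $Y$ onto $\gamma'(t)$, orthogonally with respect to $Q(t)$.

Hence the integrand in (9) is at least

$$\inf_j\big(R(t)L^{2k}m_j/c_k+2k\,\sigma(t)^{2k+1}j/L\big).$$

Let $L\to\infty$. If $R(t)>0$, the minimizing $j$ tends to infinity. By (7) and the inequality of arithmetic and geometric means, the lower limit is at least $(2k+1)\sigma^{2k}R^{1/(2k+1)}$. Fatou's lemma yields (8). $\square$

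*Remark.* Inequality (8) has two consequences. Put $\mathcal A=\int_OR^{1/(2k+1)}dt$. Taking $\sigma\equiv\mathcal A$ gives

$$\liminf\mathcal E_N\ge c_k\mathcal A^{2k+1},\tag{10}$$

which is trivial when $\mathcal A=0$.

Suppose next that $\mathcal A>0$ and $\limsup\mathcal E_N\le c_k\mathcal A^{2k+1}$. Every weak limit $\pi$ of $\pi_N$ then satisfies

$$\mathcal A^{2k+1}+2k\int\sigma^{2k+1}d\pi-(2k+1)\int_O\sigma^{2k}R^{1/(2k+1)}dt\ge0$$

for all continuous $\sigma>0$. Since $\pi$ has mass at most one, equality holds at $\sigma\equiv\mathcal A$. Differentiating there gives $\pi=\mathcal A^{-1}R^{1/(2k+1)}dt$. So $\pi_N$ converges weakly to this measure.

## 5. THE UPPER BOUND

We prove Theorem 1. Assume that all elements of $\Lambda_a$ are normal, and fix $P'>P^*$. If $\Lambda_a$ is empty, take $P'=-1$. We show that $L_N\le P'N^{-2k}$ for large $N$. In the second case this contradicts optimality, so both assertions follow.

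*Step 1: choice of a pattern.* A *pattern* is a pair $(\rho,w)$ with $\rho>0$, $\int\rho\,dt<1$, $\rho^{-k}v\in L_2$ and $w\in L_2$. It defines a vector $b$ by

$$\langle\lambda,b\rangle=\frac{c_k}2\int_0^TW_\lambda[(\rho^{-k}\Gamma v,w)]^2dt\quad\text{for all vectors }\lambda.$$

Two patterns can be used on complementary sets of times. By Lyapunov's convexity theorem, the vectors $b$ therefore form a convex set.

We claim that $\inf_b\langle\lambda,b\rangle\le P(\lambda)$. Let $w_1=0,w_2,\dots$ be dense in the space of control values, and put

$$R_j=|v|^2\Big(\frac1j+\max\big\{0,\min_{i\le j}W_\lambda[(\Gamma\omega,w_i)]^2\big\}\Big).$$

Then $R_j\downarrow R_\lambda$ a.e. For $j\ge2$, let $\rho$ be proportional to $R_j^{1/(2k+1)}+1/j$, with integral $1-1/j$. Let $w=\rho^{-k}|v|\,w_{i(t)}$, where $i(t)$ is the first minimizing index. This is a pattern, and

$$\langle\lambda,b\rangle\le\frac{c_k}{2}\int R_j\rho^{-2k}dt\le\frac{c_k}2\Big(1-\frac1j\Big)^{-2k}\Big(\int\big(R_j^{1/(2k+1)}+\tfrac1j\big)dt\Big)^{2k+1}.$$

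The right side tends to $P(\lambda)$, which proves the claim.

Apply the minimax theorem on $\operatorname{conv}\{\lambda/\lambda^0:\lambda\in\Lambda_a\}$. It gives one pattern for which $\Lambda_a$ lies in the open set

$$\mathcal O=\{\lambda:\ \lambda^0>0,\ \langle\lambda,b\rangle<P'\lambda^0\}.$$

If $\Lambda_a$ is empty, any pattern will do.

*Step 2: reduction to finite dimension.* Take finitely many variations $(\xi_i,u_i,\theta_i\mu^*)$, $1\le i\le n_1$, whose images under $\Phi'$ span $\Phi'(\mathcal V)$. Take also $n_2$ impulses $\bar m_j\delta_{\tau_j}$ with $\bar m_j\in M$. For small $\alpha=(\alpha',\alpha'')$ in $\mathcal K=\mathbb R^{n_1}\times\mathbb R^{n_2}_+$, consider the process

$$x_0^*+\sum\alpha_i'\xi_i,\qquad u^*+\sum\alpha_i'u_i,\qquad\Big(1+\sum\alpha_i'\theta_i\Big)\omega\nu+\sum\alpha''_j\bar m_j\delta_{\tau_j}.\tag{11}$$

Denote its coordinates by $z(\alpha)$, and put $F(\alpha)=\Phi(z(\alpha))$.

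For $\delta>0$, let $\Lambda'$ be the set of unit vectors $\lambda$ with $\lambda^0\ge0$ and $\lambda^1\ge0$ such that:

- $\langle\lambda,F'(0)\alpha\rangle\ge0$ for all $\alpha\in\mathcal K$;
- the form $\langle\lambda,F''(0)[\alpha]^2\rangle+4\delta|\alpha|^2$ has index at most $d$ on $\mathbb R^{n_1}\cap\ker F'(0)$.

These sets are compact. They shrink when the lists are enlarged and $\delta$ is decreased. By (4), their intersection is $\Lambda_a$. We can thus fix the lists and $\delta$ so that $\Lambda'\subset\mathcal O$.

Let $\mathcal K_0$ be the intersection of $\mathcal K$ with a closed ball about $0$. Choose the ball so small that $1+\sum\alpha'_i\theta_i\ge0$ and the processes (11) lie in $U_{r/2}$.

*Step 3: sampling.* Put $\varepsilon=N^{-k}$ and $\theta_0=1$. Apply Lemma 1 to $\nu$ and $\rho$. The components of $\phi$ are $1$ and, for $0\le i\le n_1$,

$$\theta_i\Gamma\omega,\qquad\theta_i\exp((T-t)A)G\omega,\qquad\theta_i\langle q_\lambda,\omega\rangle,$$

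where $\lambda$ runs through a basis.

Choose $w_N\in L_\infty$ with

$$\|w_N-w\beta_N\|_2\to0,\qquad\varepsilon\|w_N\|_\infty\to0,\qquad\Phi'(0,w_N,0,0)=0.$$

For this, truncate $w$ at height $\sqrt N$ and multiply by $\beta_N$. Then subtract the orthogonal projection onto the span of the finitely many bounded functions representing $\Phi_u$. This projection tends to zero uniformly.

In (11), replace $\nu$ by $\nu_N$ and add $\varepsilon w_N$ to the control. For large $N$ and all $\alpha\in\mathcal K_0$, the result is an $N$-impulse process in $U_r$. Its coordinates are $z(\alpha)+\varepsilon h_N(\alpha)$, where $h_N$ is affine in $\alpha$.

The coefficients of $h_N$ tend to zero weakly in $Z_2$, and those of $\varepsilon h_N$ tend to zero in $Z_\infty$. By (4) and the preserved moments, $\Phi'h_N(\alpha)=0$. By (5) and Lemma 1, $\frac12\Phi''[h_N(0)]^2\to b$.

Put $F_N(\alpha)=\Phi(z(\alpha)+\varepsilon h_N(\alpha))$. Then $F_N\to F$ in $C^2(\mathcal K_0)$. For every sequence $\alpha_N\to0$, expansion (3) gives

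$$F_N(\alpha_N)-F(\alpha_N)=\varepsilon^2b+o(\varepsilon^2+|\alpha_N|^2).\tag{12}$$

The mixed term is $o(\varepsilon|\alpha_N|)$, because $z(\alpha)-z^*$ lies in a fixed finite-dimensional space and $h_N(\alpha_N)\to0$ weakly.

*Step 4: meeting the constraints.* We combine a homotopy with the penalty method of (Arutyunov, 2000). Let $\mathbf e=(1,0,0)$ be the direction of the cost. For $s\in[0,1]$, put

$$F_N^s=(1-s)F+sF_N+\big((2-s)\delta|\alpha|^2-sP'\varepsilon^2\big)\mathbf e.$$

For $a=(a^0,a^1,a^2)$, let $a^+$ result from replacing the negative components of $a^0$ and $a^1$ by zero. Where $a^+\ne0$, the function $|a^+|$ is of class $C^1$, with gradient $a^+/|a^+|$. Define

$$\Psi_N(s)=\min_{\alpha\in\mathcal K_0}|F_N^s(\alpha)^+|.$$

This function is Lipschitz, and $\Psi_N(0)=0$. If $\Psi_N(1)=0$, there is an admissible $N$-impulse process of cost at most $P'\varepsilon^2$, as required.

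Suppose that $\Psi_N(1)>0$ for infinitely many $N$. Choose $s_N\in(0,1)$ with $\Psi_N'(s_N)>0$. Then $\Psi_N(s_N)>0$. Write $\tilde F_N=F_N^{s_N}$, let $\alpha_N$ be a minimizer, and let $\lambda_N$ be the unit vector along $\tilde F_N(\alpha_N)^+$.

Testing with $\alpha=0$ shows that $\Psi_N(s_N)\to0$. Any limit point $\bar\alpha$ of $\alpha_N$ therefore gives an admissible process of cost at most $-\delta|\bar\alpha|^2$. By optimality, $\alpha_N\to0$. Pass to a subsequence with $\lambda_N\to\lambda$.

For large $N$, the ball constraint is inactive. Hence $\langle\lambda_N,\tilde F_N'(\alpha_N)\alpha\rangle\ge0$ for $\alpha\in\mathcal K$. In particular, $\lambda_N$ annihilates the image of $\mathbb R^{n_1}$. The kernel of $\tilde F_N'(\alpha_N)$ in $\mathbb R^{n_1}$ thus has codimension at most $d(e^1)+d(e^2)$. On this kernel, minimality gives $\langle\lambda_N,\tilde F_N''(\alpha_N)[\alpha]^2\rangle\ge0$.

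A subsequence of these kernels converges to a subspace of $\mathbb R^{n_1}\cap\ker F'(0)$, of codimension at most $d$ in that space. It follows that $\lambda\in\Lambda'\subset\mathcal O$.

Finally, $\Psi_N(s)\le|F_N^s(\alpha_N)^+|$ with equality at $s_N$, so the derivatives agree there. By (12),

$$\Psi_N'(s_N)=\varepsilon^2\big(\langle\lambda,b\rangle-P'\lambda^0\big)-\lambda^0\delta|\alpha_N|^2+o(\varepsilon^2+|\alpha_N|^2).$$

Since $\lambda\in\mathcal O$, this is negative for large $N$, a contradiction. $\square$

## 6. THE LOWER BOUND

We prove Theorem 2. For a process in $U_r$, let $\Delta$ denote increments from the reference process. Integrating $d\langle\psi,\Delta x\rangle$ and using the multiplier conditions gives the identity

$$l^\lambda(x_0,x_1)=\int\langle q_\lambda,d\mu\rangle+\tfrac12\,\overline{l''}[(\Delta x_0,\Delta x_1)]^2+\tfrac12\int\overline W[(\Delta y,\Delta u)]^2dt.\tag{13}$$

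The bars denote the averaged Hessians in Taylor's formula. For an admissible process, the left side is at most $\lambda^0e^0$.

Put $W^+[(y,w)]^2=\overline W[(y,w)]^2+|\Pi y|^2$. By (S1), $W^+\ge(c/2)\,\mathrm{Id}$ if $r$ is small.

*Step 1: separating the oscillations.* Consider admissible processes in $U_r$ with costs $e_j^0$, and numbers $\varepsilon_j\downarrow0$. Assume that

$$h_j=\frac{z_j-z^*}{\varepsilon_j}\to h\ \text{ weakly in }Z_2,\qquad\limsup\frac{e_j^0}{\varepsilon_j}\le0,\qquad\limsup\frac{\lambda^0e_j^0}{\varepsilon_j^2}<\infty.$$

Let $o_j=(\delta\eta_j-\delta\eta,\ \delta u_j-\delta u)$ be the function components of $h_j-h$. We claim that $h$ is critical and

$$\liminf\Big(\frac{2\lambda^0e_j^0}{\varepsilon_j^2}-\int W_j^+[o_j]^2dt\Big)\ge\Omega_\lambda(h)+\Sigma_\lambda(h).\tag{14}$$

The nonlinear remainder in (2) is $O(\varepsilon_j^2)$ in $L_1$. Hence $\Delta X_j/\varepsilon_j\to\delta X$ uniformly. It follows that $h$ is critical and that

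$$(\Delta y_j,\Delta u_j)/\varepsilon_j=(\delta y,\delta u)+o_j+o(1)\quad\text{in }L_2.$$

Also, $\overline W_j\to W_\lambda$ boundedly in measure. After multiplication by $2\varepsilon_j^{-2}$, the last two terms of (13) therefore sum to

$$\Omega_\lambda(h)+\int\overline W_j[o_j]^2dt+o(1).$$

The first term of (13), after the same multiplication, is bounded and has lower limit at least $\Sigma_\lambda(h)$.

To obtain (14), it remains to show that $\Pi(\delta\eta_j-\delta\eta)\to0$ in $L_2$. By (S1), $\Pi\Gamma\mu^*=0$. By (S1) and the Cauchy–Schwarz inequality,

$$c\,\|\Pi\Gamma\mu_j\|^2\le\|\mu_j\|\int\langle q_\lambda,d\mu_j\rangle=O(\varepsilon_j^2).$$

Formula (1) gives

$$\Pi\,\delta\eta_j=I^k\big(\Pi\Gamma\mu_j/\varepsilon_j\big)-\sum_{i=1}^k(-1)^i\binom kiI^i\big(\Pi^{(i)}\delta\eta_j\big).$$

The right side is bounded in $BV$, hence relatively compact in $L_2$. This proves the claim.

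*Step 2: growth.* For some $c'>0$ and small $r$, every admissible process in $U_r$ satisfies

$$e^0\ge c'\|z-z^*\|_2^2\ \text{ if }\lambda^0>0,\qquad e^0\ge c'\|z-z^*\|_2\ \text{ if }\lambda^0=0.\tag{15}$$

Otherwise, take violating processes with $r$ and $c'$ tending to zero, and put $\varepsilon_j=\|z_j-z^*\|_2>0$. Along a subsequence, Step 1 applies and gives

$$0\ge\Omega_\lambda(h)+\Sigma_\lambda(h)+\frac c2\limsup\|o_j\|_2^2.$$

If $h\ne0$, this contradicts (S2). If $h=0$, then $\|o_j\|_2\to1$, which is also impossible. Thus (15) holds, and it implies optimality in $U_r$.

*Step 3: conclusion.* Let $\lambda^0=1$, and consider admissible $N$-impulse processes with $e_N^0=O(N^{-2k})$ along some sequence. By (15), every subsequence has a further one to which Step 1 applies with $\varepsilon_N=N^{-k}$.

Put $Q_N[y]^2=\min_wW_N^+[(y,w)]^2$. These forms are uniformly bounded and positive definite, and converge in measure to a form $Q$. Since $\Pi\Gamma v=0$, we have $Q[\Gamma v]^2=R_\lambda$. By (14) and (S2),

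$$2N^{2k}e_N^0\ge\int Q_N\big[N^k(\eta_N-\eta^*)-\delta\eta\big]^2dt-o(1).$$

Lemma 2 applies with $\Delta_N=\eta_N-\eta^*$ and $\gamma_N=\Gamma\mu^*$. The remark following it gives both assertions of (a).

For (b), apply (10) with $Q_N=\mathrm{Id}$ and $\bar y=0$. It gives $\liminf N^k\|\eta_N-\eta^*\|_2>0$ for every sequence of $N$-impulse processes. Now use the second inequality in (15). $\square$

## 7. MINIMUM-FUEL TRANSFERS

In Theorem 3 no growth estimate such as (15) is available. Instead, we compare an $N$-impulse trajectory with optimal arcs joining its own states. The next lemma shows that these arcs have continuous thrust away from their ends. Compact-support phenomena of this kind go back to (Berkovitz and Pollard, 1967).

**Lemma 3.** *Let $\varphi\ge0$ be a bounded $C^2$ function on an interval $J$, and let $0<b_1\le b(t)\le b_2$. Suppose that $D^4\varphi+b\,dt$ is a nonnegative measure carried by $\{\varphi=0\}$. Then $\varphi$ vanishes at all points farther than $K(\sup_J\varphi)^{1/4}$ from the ends of $J$, where $K$ depends only on $b_1$ and $b_2$.*

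*Proof.* First let $\varphi\le1$ on $[-L,L]$. Testing against a fixed bump function bounds the mass of $D^4\varphi$ on each unit interval in $[-L+2,L-2]$. Hence $\varphi'$, $\varphi''$ and $\varphi'''$ are bounded there, independently of $L$.

The function $S=\varphi'\varphi''-\varphi\varphi'''$ satisfies $DS=(\varphi'')^2+b\varphi$. So $\int_{-L+2}^{L-2}\varphi\,dt$ is bounded. On each side of $[-1,1]$, there is then a unit interval on which $\int\varphi\,dt=O(1/L)$.

By the derivative bounds, $\varphi$, $\varphi'$ and hence $S$ tend to zero on these two intervals as $L\to\infty$. Integrating $DS$ between them gives $\int_{-1}^1\varphi\,dt\to0$, and so $\varphi(0)\to0$. All these estimates depend only on $b_1$ and $b_2$. Fix $L$ so large that $\varphi(0)\le1/16$.

The hypotheses are invariant under $\varphi\mapsto\ell^{-4}\varphi(t+\ell\,\cdot)$. Thus a bound $\varphi\le\delta$ improves to $\varphi\le\delta/16$ after a length $L\delta^{1/4}$ is removed from each end. Iteration proves the lemma with $K=2L$. $\square$

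*Proof of Theorem 3. Step 1: the upper bound.* Any boundary data can be joined by a smooth curve. Since $g_y$ is bounded, a solution exists by weak-star compactness.

Problem $(F)$ is a case of $(P)$ with $k=2$. The state consists of $y$, $\dot y$ and the fuel spent, and $M=\{(m,m_0):|m|\le m_0\}$. A multiplier gives a function $p$, the *primer*, with $\ddot p=g_y^Tp$ and $|p|\le\lambda^0$. If $\lambda^0=0$, then $p=0$ and $\lambda=0$. So all multipliers are normal, and with $\lambda^0=1$ we have

$$|p|\le1,\qquad\mu=p\,|\mu|,\qquad W=-\langle p,g_{yy}\rangle.$$

We call a trajectory with such a primer an *extremal*. Since $p=v/|v|$ a.e. where $v\ne0$, we have $R_\lambda=R_\mu$ for every multiplier with $\lambda^0=1$. Theorem 1 gives

$$\limsup N^4(V_N-V)\le\frac1{1440}\Big(\int R_\mu^{1/5}dt\Big)^5\quad\text{for every solution }\mu.\tag{16}$$

*Step 2: arcs of continuous thrust.* Along an extremal, put

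$$\varphi=\tfrac12(1-|p|^2),\qquad\kappa=-\langle p,g_{yy}[p,p]\rangle.$$

Then $\varphi''=-|\dot p|^2-\langle p,g_yp\rangle$. The velocity enters $\varphi'''$ only through $-\langle p,g_{yy}[p,\dot y]\rangle$. Hence

$$D^4\varphi=\kappa\,|\mu|-b(t,y,\dot y,p,\dot p)\,dt,\tag{17}$$

where $b$ is a continuous function determined by $g$.

Let $O$ be the set of times in $(0,T)$ near which $\varphi=0$, $\kappa>0$ and $b>0$. On $O$, equation (17) shows that $\mu$ has no atoms and has the continuous density $v=(b/\kappa)p$.

Almost every $t$ with $R_\mu(t)>0$ belongs to $O$. Indeed, almost every such $t$ is a non-isolated zero of $\varphi$ at which $\kappa>0$ and $|\mu|$ has derivative $|v(t)|$. At such a point, $b$ is continuous and $\varphi'''$ is differentiable. The Taylor polynomial of degree four of $\varphi$ must vanish, since zeros accumulate at $t$. Therefore

$$b(t)=\kappa(t)|v(t)|>0,\qquad\varphi(s)=o(|s-t|^4).$$

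Lemma 3, applied on a short interval centered at $t$, gives $t\in O$.

*Step 3: an inequality on short arcs.* Fix a solution $(y,p,\mu)$ and a finite union $O'$ of compact intervals in $O$. Put $\Pi=\mathrm{Id}-pp^T$. On $O'$ we have $|p|=1$ and $\kappa>0$. So $W+K_0\Pi^2\ge2c\,\mathrm{Id}$ there, for some $K_0,c>0$.

Let $J\subset O'$ be a compact interval of length at most $\ell\le1$. Let $(\tilde y,\tilde p,\tilde\mu)$ be an extremal on $J$, with $(\tilde y,\tilde p)$ sufficiently close to $(y,p)$ in $C^0\times C^2$. Let $(\hat y,\hat\mu)$ be any trajectory on $J$ with the same boundary states as $\tilde y$. Assume that both costs are at most $V+1$.

Put $\Delta=\hat y-\tilde y$ and $\tilde\Pi=\mathrm{Id}-\tilde p\tilde p^T$. Integration by parts, as in (13), gives

$$\|\hat\mu\|-\|\tilde\mu\|=\Theta+\tfrac12\int_J\overline W[\Delta]^2dt,\qquad\Theta=\|\hat\mu\|-\int_J\langle\tilde p,d\hat\mu\rangle\ge0.$$

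By Gronwall's inequality, $\Delta=O(\ell)$. Thus $\tilde Q=\overline W+K_0\tilde\Pi^2\ge c\,\mathrm{Id}$ for small $\ell$.

We have $\tilde\Pi\tilde\mu=0$, and $|\tilde\Pi m|^2\le2(1-\langle\tilde p,m\rangle)$ for unit vectors $m$. Hence $\|\tilde\Pi\hat\mu\|^2\le2(V+1)\Theta$. This is where the curvature of the cone is used.

By (1), with integration from the left end of $J$,

$$\tilde\Pi\Delta=I^2(\tilde\Pi\,D^2\Delta)+2I^1(\tilde\Pi'\Delta)-I^2(\tilde\Pi''\Delta).$$

Since $D^2\Delta=\hat\mu-\tilde\mu+O(|\Delta|)\,dt$, we obtain $\|\tilde\Pi\Delta\|_2^2\le K_1\ell^2(\Theta+\|\Delta\|_2^2)$. For small $\ell$, it follows that

$$\|\hat\mu\|-\|\tilde\mu\|\ge\tfrac12(1-K_2\ell^2)\int_J\tilde Q[\Delta]^2dt.\tag{18}$$

The constants do not depend on $J$ or $\ell$. Taking $\tilde y=y$ and $\tilde p=p$ shows that $\mu|_J$ is the unique optimal control for its own boundary states.

*Step 4: comparison arcs.* Take admissible $N$-impulse controls $\mu_N$ with $\|\mu_N\|=V_N+o(N^{-4})$. By (16), every subsequence has a further one along which $\mu_N\to\mu$ weak-star, for some solution $\mu$. Since the norms converge, $|\mu_N|\to|\mu|$ as well. The trajectories $y_N$ converge uniformly. We apply Steps 2 and 3 to this $\mu$.

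Choose finitely many disjoint compact intervals $J\subset O'$ of length at most $\ell$. On each, let $\tilde\mu_N$ be an optimal control joining the boundary states of $y_N$, with no limit on the number of impulses. Let $\tilde y_N$ and $\tilde p_N$ be its trajectory and a primer. Substituting these arcs into $y_N$ gives an admissible trajectory, so

$$\|\mu_N\|-V\ge\sum_J\big(|\mu_N|(J)-\|\tilde\mu_N\|\big).\tag{19}$$

The measure $\mu$ has no atoms on $J$. Hence the boundary states converge, and $\|\tilde\mu_N\|\le|\mu_N|(J)\to|\mu|(J)$. By the uniqueness in Step 3, $\tilde\mu_N\to\mu|_J$ and $|\tilde\mu_N|\to|\mu|\big|_J$ weak-star. As these limits have no atoms, $\tilde y_N$ and its velocity converge uniformly on $J$.

The primers satisfy $|\tilde p_N|\le1$ and solve linear equations with uniformly convergent coefficients. They are therefore relatively compact in $C^2(J)$. Any limit $\bar p$ satisfies $\bar p|\mu|=p|\mu|$. Since $|\mu|$ has positive density on $J$, we conclude that $\tilde p_N\to p$ in $C^2(J)$.

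Thus, in (17) for the comparison arcs, $\tilde\varphi_N\to0$, $\tilde\kappa_N\to\kappa>0$ and $\tilde b_N\to b>0$ uniformly. Let $J'$ be an open interval whose closure lies in the interior of $J$. By Lemma 3, $\tilde\varphi_N=0$ on $J'$ for large $N$. So $\tilde\mu_N$ has there the density

$$\tilde v_N=(\tilde b_N/\tilde\kappa_N)\,\tilde p_N,$$

which converges uniformly to $v$.

*Step 5: conclusion.* Apply Lemma 2 on the union of the intervals $J'$, with $\bar y=0$ and

$$\Delta_N=y_N-\tilde y_N,\qquad\gamma_N=\big(\tilde v_N+g(t,\tilde y_N)-g(t,y_N)\big)dt.$$

For $Q_N$ take the forms $\tilde Q$ in (18). They converge to $W+K_0\Pi^2$, whose value at $v$ is $R_\mu$. Together with (18) and (19), the lemma gives

$$\liminf\Big(\frac{1440\,N^4(\|\mu_N\|-V)}{1-K_2\ell^2}+4\int\sigma^5d\pi_N\Big)\ge5\int_{\bigcup J'}\sigma^4R_\mu^{1/5}dt,$$

where $\pi_N$ is the counting measure of $\mu_N$.

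The numbers $N^4(\|\mu_N\|-V)$ are bounded, by (16). Let the intervals $J'$ exhaust $O'$ in measure, let $\ell\to0$, and then let $O'$ exhaust $O$. By Step 2, we obtain (8) on $(0,T)$, with $R=R_\mu$ and $\mathcal E_N=2N^4(\|\mu_N\|-V)$.

Start from a subsequence realizing $\liminf N^4(V_N-V)$. By (10), this lower limit is at least the right side of (16) for one solution $\mu$. Hence the limit exists and the minimum is attained. The assertion on counting measures follows from the remark after Lemma 2. $\square$

*Remark.* The limit can be positive in a Newtonian field. Let $g=-y/|y|^3$ outside a body in $\mathbb R^3$, and let $\vartheta$ be the angle between $y$ and a unit vector $p$. Then

$$\kappa=3|y|^{-4}\cos\vartheta\,(5\cos^2\vartheta-3).$$

Its sign is the classical test for intermediate-thrust arcs (Robbins, 1965).

Take $-1/\sqrt5<\cos\vartheta<0$, so that $\kappa>0$. Choose $\dot p$ and $\dot y$ with $\varphi'=\varphi''=\varphi'''=0$. Adding to $\dot y$ a vector of length $s$ orthogonal to $y$ and $p$ preserves these equalities, and gives

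$$b=3s^2|y|^{-5}(1-5\cos^2\vartheta)+O(s).$$

For large $s$, the thrust $(b/\kappa)p$ therefore generates an extremal with $\varphi=0$ and $R_\mu>0$. By the argument of Step 3, a short piece of it is the unique solution for its boundary data.
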